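# A SEPARATION BETWEEN LINEAR AND SEMIDEFINITE PROGRAMMING FOR HYPERBOLIC-LOGARITHMIC KERNEL FUNCTIONS UNDER SUFFICIENT-DECREASE STEPS

Claude

*Autonomous unpublished manuscript*

Guerdouh, Chikouche, Touil and Yassine (Kybernetika 59:827–860, 2023) observed that the published complexity bound of a kernel function (KF) does not change with the type of problem. We ask whether the true complexity behaves in the same way. For one iteration it does: on the level of eigenvalues, every Nesterov–Todd step in semidefinite programming (SDP) is exactly a step in linear programming (LP). For a complete run it does not. We consider their hyperbolic-logarithmic KFs with a fixed parameter $p$, a fixed barrier update, the threshold $\tau=n$, and steps satisfying the usual sufficient-decrease inequality. For large $n$, one SDP problem with two free variables forces $\Omega(n^{\frac{p+2}{2(p+1)}}\log\frac n\epsilon)$ iterations for every $\epsilon\le1$, which matches their bound. In contrast, an explicit step size solves every strictly feasible LP, convex quadratic or monotone linear complementarity problem in $\mathcal O(\log\frac n\epsilon)+2^{\mathcal O(n)}$ iterations, independently of the data. The two worst cases therefore differ by the full factor $n^{\frac{p+2}{2(p+1)}}$ as $\epsilon\to0$.

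*Keywords:* linear programming, semidefinite programming, primal-dual interior-point methods, kernel function, complexity analysis, large-update methods

*Classification:* 90C05, 90C22, 90C33, 90C51

## 1. INTRODUCTION

In a primal-dual interior-point method (IPM) based on a KF, one univariate function determines both the search direction and the proximity measure. This approach goes back to Peng et al. [15]. Bai et al. [3] gave a unified analysis of eligible KFs for LP. It was carried over to SDP by El Ghami et al. [7] and to symmetric cones by Vieira [19], with the same bounds. These extensions rely on the exponential convexity of the KF.

Touil and Chikouche [17] introduced a hyperbolic-logarithmic KF for SDP. Guerdouh et al. [8] embedded a multiple of it in a family $\psi_p$ and proved for LP the large-update bound

$$\mathcal O\Big(n^{\gamma}\log\frac n\epsilon\Big),\qquad \gamma=\frac{p+2}{2(p+1)},\tag{1}$$

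for fixed $p$. In their review of the literature, they point out that the bound attached to a KF survives a change of problem type. Accordingly, their table of KFs lists LP, SDP and complementarity results side by side. This raises a question: is the agreement a property of the algorithm, or only of the way in which it is analysed?

Existing lower bounds do not decide this. Those of Todd and Ye [16], Deza et al. [6] and Mut and Terlaky [13] concern other algorithms on LP, over a bounded range of the barrier parameter, and their exponents do not exceed $\frac12$. On the side of upper bounds, Vavasis and Ye [18] showed that the central path of an LP problem is almost straight outside a few intervals. Allamigeon et al. [1] obtained a data-independent exponential bound for LP. Both works use layered least squares directions. For convex quadratic programming (CQP) and the monotone linear complementarity problem (LCP), strict complementarity may fail. The path then has components of order $\sqrt\mu$ [11], and the usual Newton-type methods lose superlinear convergence [12].

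Motivated by these works, we prove three results.

- A single SDP iteration can always be reproduced by an LP iteration of the same size (Theorem 3.4). No property of the KF is needed. This explains the observation in [8] for LP and SDP.
- For fixed $p$ and large $n$, the bound (1) is attained on one explicit SDP problem, for every $\epsilon\le1$ and every sequence of sufficient-decrease steps (Theorem 4.4).
- For LP, CQP and monotone LCP with $\tau=n$, a particular sufficient-decrease step removes the factor $n^\gamma$ from (1). The price is an additive term independent of $\epsilon$ and of the data (Theorem 5.5).

To our knowledge, this is the first proof that the worst-case complexity of a given KF is of different order on LP and on SDP. Since CQP behaves like LP, the loss of strict complementarity alone does not account for the difference.

The paper is organized as follows. Section 2 describes the problems and the algorithm. Section 3 compares single iterations. Section 4 contains the lower bound for SDP, and Section 5 the upper bound over the nonnegative orthant. Section 6 gives concluding remarks.

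We use the following notation. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $e$ is the all-one vector, and $e_j$ is a unit vector. Products, quotients and functions of vectors are taken componentwise. For an index set $I$, the vector $v_I$ agrees with $v$ on $I$ and is zero elsewhere. The letters $c,C$ denote positive constants that may change from line to line. They and all implied constants depend only on the parameters $p,\theta,\beta$ defined below.

## 2. PRELIMINARIES

Fix $p\in\{0,1\}\cup[2,\infty)$ and put

$$\psi(t)=\psi_p(t)=\frac{t^2-1}{2}+a\big(\coth^p t-\log t-\coth^p1\big),\qquad a=\frac{\sinh^21}{\sinh^21+p\coth^{p-1}1}.$$

The values $p=1$ and $p\ge2$ give the KFs of [8], and $p=0$ gives the classical logarithmic KF. For $v>0$ let

$$\Psi(v)=\sum_i\psi(v_i),\qquad \sigma=\tfrac12\|\psi'(v)\|.$$

**Problems over the orthant.** A *monotone LCP* is given by an $n$-dimensional affine subspace $\mathcal A\subset\mathbb R^n\times\mathbb R^n$ whose direction space $L$ satisfies $\Delta x^T\Delta s\ge0$ for all $(\Delta x,\Delta s)\in L$. One seeks $(x,s)\in\mathcal A$ with $x,s\ge0$ and $xs=0$. The optimality conditions of CQP have this form. LP with a constraint matrix $A\in\mathbb R^{m\times n}$ of rank $m$ is the case $L=\ker A\times\operatorname{range}A^T$.

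We assume that a strictly feasible point exists. Then for every $\mu>0$ there is a unique positive $(x,s)\in\mathcal A$ with $xs=\mu e$, called the $\mu$-center [2, 9]. At a strictly feasible point, the search direction is the unique $(\Delta x,\Delta s)\in L$ such that

$$d_x+d_s=-\psi'(v),\qquad\text{where } v=\sqrt{\frac{xs}\mu},\quad d_x=\frac{v\Delta x}{x},\quad d_s=\frac{v\Delta s}{s}.$$

**Semidefinite problems.** Here $X\in X^0+\mathcal N$ and $S\in S^0+\mathcal N^\perp$, where $\mathcal N$ is a subspace of the symmetric matrices of order $n$. As in [7, 17], we use the Nesterov–Todd scaling [14]. Let $W\succ0$ satisfy $WSW=X$ and put

$$V=\frac{W^{-1/2}XW^{-1/2}}{\sqrt\mu},\quad D_X=\frac{W^{-1/2}\Delta XW^{-1/2}}{\sqrt\mu},\quad D_S=\frac{W^{1/2}\Delta SW^{1/2}}{\sqrt\mu}.$$

The direction is the unique $(\Delta X,\Delta S)\in\mathcal N\times\mathcal N^\perp$ with $D_X+D_S=-\psi'(V)$. We write $v$ for the vector of eigenvalues of $V$. After a step of size $\alpha$, the entries of $v_+^2$ are the eigenvalues of $(V+\alpha D_X)(V+\alpha D_S)$.

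Throughout, $n\ge3$, $0<\epsilon\le1$, $1\le\tau\le n$, and $\theta\in(0,1)$ is fixed. The experiments in [8] use $\tau=n$.

**Algorithm 1: Generic large-update algorithm**

> Start with $\mu=1$ and a strictly feasible point such that $\Psi(v)\le\tau$.
>
> While $n\mu\ge\epsilon$, perform an *outer iteration*:
> 1. Replace $\mu$ by $(1-\theta)\mu$.
> 2. While $\Psi(v)>\tau$, perform an *inner iteration*: move along the search direction with a step size $\alpha>0$.

The number of outer iterations is $K=\Theta(\log\frac n\epsilon)$. By iteration complexity we mean the total number of inner iterations.

**Definition 2.1.** Fix $\beta\in(0,1]$. A step is *admissible* if the new point is strictly feasible and

$$\Psi(v_+)\le\Psi(v)-\beta\alpha\sigma^2.\tag{2}$$

The derivative of $\Psi(v_+)$ at $\alpha=0$ is $-2\sigma^2$, so (2) is Armijo's condition. With $\beta=1$, it is the inequality on which the analyses in [3, 8] rest. Table 1 summarizes our bounds.

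| Type of problem | Step size | Iterations |
|---|---|---|
| LP, $k=\min(m,n-m)$ | rule (10) | $\mathcal O(\log\frac n\epsilon)+n^{\mathcal O(k+1)}$ |
| LP, CQP, monotone LCP | rule (10) | $\mathcal O(\log\frac n\epsilon)+2^{\mathcal O(n)}$ |
| SDP | best admissible steps | $\Theta(n^\gamma\log\frac n\epsilon)$ |

**Tab. 1.** Worst-case complexity for fixed $p,\theta,\beta$, large $n$ and $\tau=n$.

## 3. A SINGLE ITERATION

### 3.1. Some technical results

It is convenient to work with $w=v^2$, whose mean we denote by $\bar w$. Define

$$F(w)=\psi(\sqrt w),\qquad B(t^2)=a\Big(1+\frac{p\,t\coth^{p-1}t}{\sinh^2t}\Big),\qquad r(w)=B(w)-w.$$

Differentiation gives

$$r(w)=-\sqrt w\,\psi'(\sqrt w),\qquad F'(w)=-\frac{r(w)}{2w},\qquad \psi''(\sqrt w)=1+\frac{B(w)}w-2B'(w).\tag{3}$$

**Lemma 3.1.** The following properties hold.

(i) $B$ is nonincreasing, $B\ge a$ and $B(1)=1$. Moreover $B(t^2)=\Theta(t^{-p})$ on $(0,1]$.

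(ii) $\psi''\ge1$ is decreasing and $\psi''(t)=\Theta(1+t^{-p-2})$. In particular $\psi''\le C(1+\psi'^2)$ and $\Psi\le2\sigma^2$.

(iii) $F'\le\frac12$ and $0\le F''(w)\le\psi''(\sqrt w)/(2w)$.

*Proof.* The functions $\coth t$ and $t/\sinh^2t$ are decreasing and behave like $1/t$ at zero. This gives (i). The monotonicity of $\psi''$ is shown in [8, (13) and Table 7] and is obvious for $p=0$. Its order follows from (3) and the formula for $B$. The inequality $\psi\le\frac12\psi'^2$ follows from $\psi''\ge1$. Finally, $2wF''=B/w-B'$, which gives (iii). □

**Lemma 3.2.** If no inner iteration increases $\Psi$, then $\Psi\le Cn$ and $c\le\bar w\le C$ throughout the run.

*Proof.* The function $F$ is convex and tends to infinity at $0$ and at $\infty$. Since $F(\bar w)\le\Psi/n$, any bound on $\Psi/n$ gives positive lower and upper bounds on $\bar w$. Before an update of $\mu$ we have $\Psi\le n$. As $F'\le\frac12$, the update adds at most $\frac{\theta}{2(1-\theta)}n\bar w\le Cn$ to $\Psi$. □

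**Lemma 3.3.** (Bhatia and Kittaneh [4]) If $Y,Z\succ0$ and eigenvalues are listed in decreasing order, then

$$\lambda_j(YZ)\le\lambda_j\Big(\frac{Y+Z}2\Big)^2\quad\text{for all } j.$$

This is their inequality $2s_j(M^TN)\le s_j(MM^T+NN^T)$ for singular values, applied to $M=Y^{1/2}$ and $N=Z^{1/2}$.

### 3.2. Transfer from LP to SDP

**Theorem 3.4.** Let $v\in\mathbb R^n$ be positive and let $\alpha>0$. For any differentiable KF, the following statements hold.

(i) Up to the order of their entries, the vectors $v_+$ obtainable from $v$ by a strictly feasible step of size $\alpha$ are the same for LP with $n$ variables and for SDP of order $n$.

(ii) If the step $\alpha$ is strictly feasible at every LP iterate with scaled vector $v$, then it is strictly feasible at every SDP iterate with eigenvalue vector $v$.

*Proof.* Put $u=v-\frac\alpha2\psi'(v)$ and label the coordinates so that $u_1\ge\dots\ge u_n$. For any $q$ with $\|q\|=\alpha\sigma$, the vectors

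$$d_x=-\tfrac12\psi'(v)+q/\alpha,\qquad d_s=-\tfrac12\psi'(v)-q/\alpha$$

are orthogonal. They are therefore the scaled directions at $x=s=\sqrt\mu\,v$ for an LP problem with $\ker A=\operatorname{span}(d_x)$. For this problem, $v+\alpha d_x=u+q$ and $v+\alpha d_s=u-q$.

At an SDP iterate, put $U=V-\frac\alpha2\psi'(V)$ and $Q=\frac\alpha2(D_X-D_S)$. Then $V+\alpha D_X=U+Q$ and $V+\alpha D_S=U-Q$. The eigenvalues of $U$ are the $u_j$, and the orthogonality of $D_X$ and $D_S$ gives $\operatorname{tr}Q^2=\alpha^2\sigma^2$.

(i) Suppose that $U\pm Q\succ0$, and let $\lambda_1\ge\dots\ge\lambda_n>0$ be the eigenvalues of $(U+Q)(U-Q)$. Then $u>0$, and Lemma 3.3 gives $\lambda_j\le u_j^2$. Taking traces yields $\sum_j(u_j^2-\lambda_j)=\alpha^2\sigma^2$. Hence we may choose $q_j=(u_j^2-\lambda_j)^{1/2}$ above. The resulting LP step is strictly feasible and has $v_+^2=\lambda$. Conversely, every LP step is an SDP step on diagonal matrices.

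(ii) The choice $q=\alpha\sigma e_n$ shows that $u_n>\alpha\sigma\ge\|Q\|$. Thus $U\pm Q\succ0$. □

Consequently, if the step size depends only on $v$, any estimate of $\Psi(v_+)$ in terms of $v$ passes from LP to SDP with the same constants. As an application, we recover the upper bound that also follows from the scheme in [7].

**Corollary 3.5.** For SDP, the default step size is admissible and gives $\mathcal O(n^\gamma\log\frac n\epsilon)$ iterations.

*Proof.* The default step is $\bar\alpha=1/\psi''(t)$, where $t\in(0,1]$ solves $-\psi'(t)=4\sigma$. For LP it is strictly feasible and decreases $\Psi$ by at least $\bar\alpha\sigma^2$; see [3, Section 4] or [8, Section 3.3]. By Theorem 3.4, the same holds for SDP.

During an inner iteration $\sigma^2\ge\frac12$, so Lemma 3.1 gives $t^{-p-1}\le C\sigma$ and $\psi''(t)\le C\sigma^{2\gamma}$. The decrease is therefore at least $c\Psi^{1-\gamma}$. By concavity, $\Psi^\gamma$ drops by at least a positive constant at each step. Lemma 3.2 completes the proof. □

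## 4. THE SEMIDEFINITE CASE

### 4.1. The test problem

Let $n'=n-2$ and $b=\sqrt{2/n'}$. Define the block-diagonal matrices

$$X(y,z)=\begin{pmatrix}1&z\\ z&y\end{pmatrix}\oplus bzI_{n'},\qquad S(y,z)=\begin{pmatrix}y&-z\\ -z&1\end{pmatrix}\oplus bzI_{n'},$$

and consider

$$(P_n)\qquad\min\{y:\ X(y,z)\succeq0\}.$$

This is the semidefinite form of minimizing $z^2$ subject to $n'$ copies of $z\ge0$. The device of repeating a constraint to push the central path towards another one is familiar from [6].

Let $\mathcal N$ be the direction space of the family $X(y,z)$. Since $b^2n'=2$, the matrix $S(y,z)-e_2e_2^T$ lies in $\mathcal N^\perp$, so $S(y,z)$ satisfies the dual equations. Moreover,

$$X(y,z)S(y,z)=(y-z^2)I_2\oplus b^2z^2I_{n'}.\tag{4}$$

We start at $z=1/b$, $y=1+z^2$, which is the exact center for $\mu=1$. In this section, $u$ and $w$ denote the scalars

$$u=\frac{bz}{\sqrt\mu},\qquad w=\frac{y-z^2}{\mu}.$$

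Thus $\Psi=n'\psi(u)+2F(w)$ and $4\sigma^2=n'\psi'(u)^2+2r(w)^2/w$.

**Lemma 4.1.** All iterates have the form $(X(y,z),S(y,z))$. A step of size $\alpha$ gives

$$u_+=u-\frac\alpha2\psi'(u),\qquad w_+=w+\alpha r(w)-\frac{n'}2\delta^2,\qquad\text{where }\delta=|u_+-u|.\tag{5}$$

*Proof.* On a block where $XS=\mu t^2I$, we have $W=X/(\sqrt\mu\,t)$ and $V=tI$. For block-diagonal directions, the equation $D_X+D_S=-\psi'(V)$ then becomes

$$\Delta X\,S+X\Delta S=\mu r(t^2)I.$$

Differentiating (4), we see that a direction within the family satisfies this on both blocks when

$$\Delta y-2z\Delta z=\mu r(w),\qquad 2b^2z\Delta z=\mu r(u^2).$$

By uniqueness, it is the search direction. Expanding $(y+\alpha\Delta y)-(z+\alpha\Delta z)^2$ gives (5). □

### 4.2. Growth behaviour

By (5), any movement of $u$ consumes $w$, which only the term $\alpha r(w)$ can restore. We first show that admissibility limits this term.

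**Lemma 4.2.** Every admissible step satisfies

$$\alpha r(w)\le C\big(w+\delta\sqrt{nw}\big).\tag{6}$$

*Proof.* We may assume $w<1$, since otherwise $r(w)\le0$. Write $r=r(w)>0$ and $Y=\alpha r/w$. If $n'\psi'(u)^2\ge\beta r^2/(2w)$, then

$$\alpha r\le C\alpha|\psi'(u)|\sqrt{nw}=2C\delta\sqrt{nw}.$$

Suppose now that the opposite inequality holds. The convexity of $\psi$ gives

$$n'\big(\psi(u)-\psi(u_+)\big)\le\tfrac12\alpha n'\psi'(u)^2\le\tfrac14\beta rY.$$

We also have $2(F(w)-F(w_+))\le r\log(1+Y)$. For $w_+\le w$, the left side is nonpositive. For $w_+>w$, it equals $\int_w^{w_+}r(\omega)\,d\omega/\omega$, and we use that the function $r$ decreases and $w_+\le w(1+Y)$.

Since $\alpha\sigma^2\ge\frac12rY$, condition (2) now yields $\frac14\beta Y\le\log(1+Y)$. Hence $Y\le C$. □

**Lemma 4.3.** As long as all steps satisfy (6) and do not increase $\Psi$, we have

$$w\le C,\qquad\delta\le \frac C{\sqrt n},\qquad 1-\frac C{\sqrt n}\le u\le C.$$

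*Proof.* Lemma 3.2 and $n'\ge n/3$ give $c\le u\le C$. By (5) and (6),

$$0<w_+\le Cw+C\delta\sqrt{nw}-\frac{n'}2\delta^2.$$

Hence $w_+\le Cw$ and $\delta^2\le Cw/n$.

The ratio $w/u^2$ is initially $1$ and is unchanged by updates of $\mu$. If $w<u^2$, its next value is at most $C$. If $w\ge u^2$, it does not increase, because $r(\omega)/\omega$ is decreasing and so

$$\frac{w_+}w\le1+\alpha\frac{r(w)}w\le1+\alpha\frac{r(u^2)}{u^2}\le\frac{u_+^2}{u^2}.$$

This proves the first two bounds. The last follows because $u$ starts at $1$ and can decrease only in a step taken from $u>1$. □

### 4.3. Iteration complexity

**Theorem 4.4.** There are $c>0$ and $n_0$, depending only on $p,\theta,\beta$, with the following property. For $n\ge n_0$, $1\le\tau\le n$ and $0<\epsilon\le1$, every run of Algorithm 1 on $(P_n)$ from the above starting point with admissible steps has at least

$$c\,n^{\gamma}\log\frac n\epsilon$$

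inner iterations.

*Proof.* Put $u_0=(1-\theta)^{-1/4}>1$, and call a step *far* if it starts at $u\ge u_0$. For large $n$, Lemma 4.3 shows that a step starting below $u_0$ also ends below $u_0$. The far steps therefore form an initial segment of each outer iteration. Let $N$ be their total number.

Consider $\varphi=\log\max(u,u_0)$, which is bounded. An update of $\mu$ multiplies $u\ge1-C/\sqrt n$ by $u_0^2$, and so raises $\varphi$ by at least $\frac12\log u_0$. A far step lowers $\varphi$ by at most $\delta$, and other steps do not change it. Since $K\ge c\log n$ is large, we obtain

$$\sum_{\text{far}}\delta\ge cK.\tag{7}$$

Let $w_*=n^{-1/(p+1)}$, so that

$$w_*^{-p/2}=\sqrt{nw_*},\qquad\sqrt{n/w_*}=n^\gamma.\tag{8}$$

We claim that every far step satisfies

$$\alpha r(w)\le C\big(w_*+\delta\sqrt{nw_*}\big).$$

For $w\le w_*$, this follows from (6). For $w>w_*$, we have $r(w)\le B(w_*)\le C\sqrt{nw_*}$, while $\alpha\le2\delta/\psi'(u_0)$.

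Inserting the claim into (5) and using the arithmetic-geometric mean inequality gives

$$\frac{n'}4\delta^2\le w-w_++Cw_*.$$

Within one outer iteration, the terms $w-w_+$ of the far steps telescope to at most $C$. Therefore

$$n\sum_{\text{far}}\delta^2\le C(K+Nw_*).\tag{9}$$

By (7), (9) and the Cauchy–Schwarz inequality, $nK^2\le CN(K+Nw_*)$. Hence

$$N\ge cK\min\big(n,\sqrt{n/w_*}\big)=cKn^\gamma.\qquad\square$$

Exact line search need not satisfy (2), but it does not escape the bound either.

**Proposition 4.5.** For $\tau=n$, Theorem 4.4 also holds when every step minimizes $\Psi$ along the search direction.

*Proof.* The preceding proof uses only (6) and the monotonicity of $\Psi$. We show by induction that (6) holds and that $w\ge c_0w_*$, for a constant $c_0>0$ determined below. Updates of $\mu$ preserve the latter inequality.

At the current iterate, the induction hypothesis and Lemma 4.3 give $F(w)=o(n)$ and $u\ge1-C/\sqrt n$. For large $n$, the condition $\Psi>n$ thus forces $\psi(u)\ge\frac12$ and $u>1$. Hence $\psi'(u)\ge1$ and $\alpha\le2\delta$. Since $r(w)\le B(c_0w_*)\le C\sqrt{nw}$, inequality (6) follows.

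Put $H=\frac12n'\psi'(u)^2=\Theta(n)$, and let $\dot w$ be the derivative of $w_+$ with respect to $\alpha$ at the chosen step. By (5),

$$\dot w^2=r(w)^2+Hw-Hw_+.$$

Distinguishing $w\le w_*$ from $w>w_*$ and using (8), we get $r(w)^2+Hw\ge cnw_*$. So either $w_+\ge cw_*$, or $w_+\le w_*$ and $\dot w^2\ge cnw_*$. In the second case, stationarity gives

$$\frac{r(w_+)}{w_+}|\dot w|=\frac{n'}2|\psi'(u_+)\psi'(u)|\le Cn.$$

Thus $w_+^{-p/2-1}\le Cw_*^{-p/2-1}$, and again $w_+\ge cw_*$. The constants in this paragraph do not depend on $c_0$, so a sufficiently small $c_0$ closes the induction. □

## 5. PROBLEMS OVER THE NONNEGATIVE ORTHANT

We return to a monotone LCP, with $w=v^2\in\mathbb R^n$ and $q=d_xd_s$. A step gives

$$w_+=w+\alpha r(w)+\alpha^2q.$$

Let $L_v=\{(v\Delta x/x,\ v\Delta s/s):(\Delta x,\Delta s)\in L\}$. Monotonicity implies

$$\|(\xi,\zeta)\|\le\|\xi+\zeta\|\qquad\text{for }(\xi,\zeta)\in L_v.$$

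It also gives $e^Tq\ge0$ and $\|q\|_1\le2\sigma^2$.

### 5.1. An estimation of the step size

We use the step size

$$\alpha=\frac\eta E,\qquad E=\psi''(\min_iv_i)+\|d_xd_s\|_\infty,\tag{10}$$

where $\eta\le\min(a,\frac12)$ is a sufficiently small positive constant depending only on $p$ and $\theta$. Until $\eta$ is fixed in the proof of Theorem 5.5, the constants $c,C$ do not depend on it.

**Lemma 5.1.** The step (10) is admissible with $\beta=1$. In particular, $\Psi(v_+)\le(1-\alpha/2)\Psi(v)$. Each outer iteration contains at most $Cn/\eta$ steps.

*Proof.* We have $w_+\ge(1-\alpha)w+\alpha(a-\eta)e\ge w/2$. The same holds for all shorter steps, so the new point is strictly feasible by continuity.

By Lemma 3.1, $F''\le CE/w_i$ on $[w_i/2,\infty)$. Taylor's formula gives

$$F(w_{+,i})-F(w_i)\le F'(w_i)\big(\alpha r(w_i)+\alpha^2q_i\big)+\frac{CE}{w_i}\big(\alpha^2r(w_i)^2+\alpha^4q_i^2\big).$$

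By (3), $|F'(w_i)|\le E$ and $1/w_i\le E/a$. Also $|q_i|\le E$ and $\sum_ir(w_i)^2/w_i=4\sigma^2$. Summing, we obtain

$$\Psi(v_+)-\Psi(v)\le-2\alpha\sigma^2+C\eta\alpha\sigma^2\le-\alpha\sigma^2.$$

Finally, $E\le C\sigma^2$ by Lemma 3.1(ii) and $\sigma^2\ge\frac12$. Each step thus decreases $\Psi$ by at least $c\eta$, and Lemma 3.2 applies. □

Three further facts will be used twice.

First, let $T(\omega)=\omega+\alpha r(\omega)$. By (3) and the monotonicity of $\psi''$,

$$0\le T'\le1-\alpha\quad\text{on }[\min_iw_i,\infty).\tag{11}$$

Second, $\bar w_+\ge(1-\alpha)\bar w+\alpha a$. Since $\bar w\le C$, there is a constant $c_1\in(0,1)$ with $\bar w_+\ge(1-\alpha+c_1\alpha)\bar w$. Therefore

$$\frac{(1-\alpha)\bar w}{\bar w_+}\le1-c_1\alpha.\tag{12}$$

Third, a step multiplies $\bar w$ by at least $\exp(-2\alpha)$, and an update multiplies it by $1/(1-\theta)$. Since $c\le\bar w\le C$,

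$$\sum\alpha\ge cj-C\quad\text{over any $j$ consecutive outer iterations.}\tag{13}$$

**Lemma 5.2.** After the first $C\log n$ outer iterations, $c\le w_i\le C$ for all $i$.

*Proof.* The ratio $Z=(\max_iw_i-\min_iw_i)/\bar w$ is at most $n$ and is unchanged by updates of $\mu$. From (11), (12) and $\alpha\|q\|_\infty\le\eta$, we get

$$Z_+\le(1-c_1\alpha)Z+C\eta\alpha.$$

Hence $Z\le n\exp(-c_1\sum\alpha)+C\eta$, where the sum runs over the steps already taken. By (13), this is at most $\frac12$ after $C\log n$ outer iterations. Now use Lemma 3.2. □

### 5.2. Behaviour of the central path

Let $(x(t),s(t))$ be the center for $\mu=\exp t$, and put

$$\mathcal L_t=\{(\Delta x/x(t),\ \Delta s/s(t)):(\Delta x,\Delta s)\in L\}.$$

On this $n$-dimensional space we again have $\|(\xi,\zeta)\|\le\|\xi+\zeta\|$. Hence there is a unique matrix $P(t)$ with

$$\mathcal L_t=\{(\xi,\zeta):\ \xi=P(t)(\xi+\zeta)\},$$

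and $\|P\|\le1$, $\|I-P\|\le1$. The path and $P$ are real-analytic by the implicit function theorem.

The next lemma bounds the variation of $P$ by counting solutions of polynomial equations. Dedieu et al. [5] used this idea for the total curvature of the central path.

**Lemma 5.3.** We have $\int_{\mathbb R}\|P'(t)\|\,dt\le2^{Cn}$. For LP, the integral is also at most $n^{C(k+1)}$, where $k=\min(m,n-m)$.

*Proof.* By Milnor's theorem [10], a subset of $\mathbb R^N$ defined by polynomial equations of degree at most $d$ has at most $d(2d-1)^{N-1}$ connected components.

Fix a nonconstant entry $P_{ij}$ and a number $\lambda$. Every solution $t$ of $P_{ij}(t)=\lambda$ gives a point of the set

$$(x,s)\in\mathcal A,\quad xs=\mu e,\quad(\Delta x,\Delta s)\in L,\quad s\Delta x+x\Delta s=\mu e_j,\quad\Delta x_i=\lambda x_i.$$

Near this point we have $x,s>0$, so the first four conditions determine all unknowns from $\mu$. By analyticity, the point is isolated. There are $4n+1$ unknowns and the degree is at most two, so there are at most $2\cdot3^{4n}$ such $t$.

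The total variation of $P_{ij}$ is the integral of this number of solutions over $\lambda\in[-1,1]$. Summing over $i,j$ proves the first claim.

For LP, $s$ is an affine function of the dual variable $y\in\mathbb R^m$, and $\Delta s=-A^T\Delta y$. Eliminate $x=\mu e/s$ and $\Delta x=(\mu e_j-x\Delta s)/s$, and clear denominators. This leaves equations of degree $\mathcal O(n)$ in the $2m+1$ unknowns $(y,\Delta y,\mu)$, and the same argument gives $n^{C(m+1)}$. Exchanging $x$ and $s$ replaces $m$ by $n-m$ and $P$ by $I-P$. □

For a fixed problem, the central variables have orders $1$, $\sqrt\mu$ or $\mu$ as $\mu\to0$ [11]. We need a version of this fact that is uniform in the data and applies away from the path.

Let $\ell=-\log(1-\theta)$ and $\nu=n^{-C_0}$, where $C_0$ is a sufficiently large constant. Call the outer iteration with updated parameter $\mu$ *regular* if it comes after the initial phase of Lemma 5.2 and

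$$\int_{\log\mu}^{\log\mu+\ell}\|P'(t)\|\,dt\le\ell\nu.$$

These intervals have disjoint interiors. By Lemma 5.3, at most $2^{Cn}$ outer iterations are irregular, and for LP at most $n^{C(k+1)}$.

**Lemma 5.4.** For every sequence of consecutive regular outer iterations, there is a partition $(I_0,J,I_1)$ of $\{1,\dots,n\}$ with the following property. At each of its iterates, both $(v_{I_1},v_{I_0})$ and $(v_J,v_J)$ lie within distance $1$ of $L_v$.

*Proof.* For each of these outer iterations, choose $t$ in its interval with $\|P'(t)\|\le\nu$. At this $t$, put

$$h=Pe,\qquad D=\operatorname{diag}(h,e-h),\qquad G(\xi,\zeta)=\xi-P(\xi+\zeta).$$

Then $\ker G=\mathcal L_t$, $\|G\|\le\sqrt2$ and $\|D\|\le\sqrt n$. Differentiating the centering equation gives

$$(x'/x,\ s'/s)=(h,e-h)=D(e,e)\in\mathcal L_t.$$

*Step 1: $\mathcal L_t$ is almost invariant under $D$.* The scaled image $z_0=(\xi,\zeta)\in\mathcal L_t$ of a fixed vector of $L$ has derivative $-Dz_0$. Differentiating $Gz_0=0$ therefore gives $GDz_0=-P'(\xi+\zeta)$.

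An arbitrary $z\in\mathbb R^{2n}$ can be written as $z_0+(Gz,-Gz)$, where $z_0\in\mathcal L_t$ and the two halves of $z_0$ have the same sum as those of $z$. Hence

$$\|GDz\|\le2\nu\|z\|+2\sqrt n\,\|Gz\|.\tag{14}$$

Now let $z=(x/x(t),\ s/s(t))$, where $(x,s)$ is an iterate of this outer iteration or the center itself. The inequality $(x-x(t))^T(s-s(t))\ge0$ gives

$$\|z\|_1\le n+x^Ts\,\exp(-t)\le Cn.$$

By Lemma 5.2, $z_iz_{n+i}\ge c$. All entries of $z$ therefore lie in $[c/n,Cn]$.

Both $z-(e,e)$ and $D(e,e)$ belong to $\mathcal L_t$. Applying (14) successively to $z-(e,e)$, $Dz$ and $D^2z$, we obtain

$$\|GD^jz\|\le Cn^2\nu,\qquad j=1,2,3.\tag{15}$$

*Step 2: the partition.* Let $\pi(\lambda)=\lambda(\lambda-\frac12)(\lambda-1)$. Since $\pi(1-\lambda)=-\pi(\lambda)$,

$$G\pi(D)(e,e)=G(\pi(h),-\pi(h))=\pi(h).$$

By (15), $\|\pi(h)\|\le Cn^2\nu$. So $h$ is within $Cn^2\nu$ of a vector $\hat h\in\{0,\frac12,1\}^n$. Let $I_0,J,I_1$ be the sets on which $\hat h$ equals $0,\frac12,1$, respectively.

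Between the chosen points of two consecutive regular intervals, $h$ changes by at most $2\ell\nu\sqrt n$. For large $C_0$, the vector $\hat h$ is thus the same throughout the sequence.

*Step 3: the two vectors.* Put $\hat D=\operatorname{diag}(\hat h,e-\hat h)$. By (15) and $\|D-\hat D\|\le Cn^2\nu$, the vectors

$$\hat D(2\hat D-I)z\qquad\text{and}\qquad4\hat D(I-\hat D)z$$

lie within $Cn^3\nu$ of $\mathcal L_t$. Componentwise multiplication by $(v,v)/z$ has norm at most $Cn$ and maps $\mathcal L_t$ onto $L_v$. It sends these two vectors to $(v_{I_1},v_{I_0})$ and $(v_J,v_J)$. Their distances from $L_v$ are therefore at most $Cn^4\nu\le1$. □

### 5.3. Iteration complexity

**Theorem 5.5.** There are $\eta>0$ and $C$, depending only on $p$ and $\theta$, with the following property. On every monotone LCP, from every strictly feasible starting point with $\Psi\le\tau$, Algorithm 1 with the step size (10) takes only admissible steps. It stops after at most

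$$C\log\frac{2n}\tau\,\log\frac n\epsilon+2^{Cn}$$

inner iterations. For LP, the last term may be replaced by $n^{C(k+1)}$, where $k=\min(m,n-m)$.

*Proof.* Consider a maximal sequence of consecutive regular outer iterations, with $J$ and $\hat h$ as in Lemma 5.4. Let $\Pi$ be the orthogonal projection that subtracts from a vector its mean on $J$ and its mean on the complement of $J$. Put $\hat w=w-\Pi w$. Its entries lie between $\min_iw_i$ and $\max_iw_i$, hence in $[c,C]$.

Let $g(\omega)=r(\omega)/\omega$, so that $d_x+d_s=vg(w)$. Define

$$\tilde d_x=\hat h\,v\,g(\hat w),\qquad\tilde d_s=(e-\hat h)\,v\,g(\hat w).$$

These vectors have bounded entries. The pair $(\tilde d_x,\tilde d_s)$ is a combination of the two vectors in Lemma 5.4 with bounded coefficients, so it is within $C$ of $L_v$. Its sum $vg(\hat w)$ differs from $vg(w)$ by at most $C\|\Pi w\|$. Since $\|(\xi,\zeta)\|\le\|\xi+\zeta\|$ on $L_v$, it follows that

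$$\|(d_x,d_s)-(\tilde d_x,\tilde d_s)\|\le C(\|\Pi w\|+1).\tag{16}$$

The product $\tilde d_x\tilde d_s$ is a bounded constant multiple of $w_J$. Hence $\|\Pi(\tilde d_x\tilde d_s)\|\le C\|\Pi w\|$. The identity $d_x^2+d_s^2=\psi'(v)^2-2q$ gives $\|d_x\|_\infty\le CE$. Writing

$$q-\tilde d_x\tilde d_s=d_x(d_s-\tilde d_s)+\tilde d_s(d_x-\tilde d_x)$$

and using (16), we find $\|\Pi q\|\le CE(\|\Pi w\|+1)$.

Since $\Pi T(\hat w)=0$, inequality (11) gives $\|\Pi T(w)\|\le(1-\alpha)\|\Pi w\|$. As $w_+=T(w)+\alpha^2q$ and $\alpha E=\eta$,

$$\|\Pi w_+\|\le(1-\alpha)\|\Pi w\|+C\eta\alpha(\|\Pi w\|+1).$$

The ratio $Y=\|\Pi w\|/\bar w$ is at most $n$ and is unchanged by updates of $\mu$. By (12),

$$Y_+\le(1-c_1\alpha)Y+C\eta\alpha(Y+1).$$

We now fix $\eta$ so small that $C\eta\le c_1/2$ and the earlier requirements hold. By (13), $Y\le C$ after the first $C\log n$ outer iterations of the sequence.

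From then on, (16) shows that $d_x$ and $d_s$ have bounded entries. Thus $E\le C$ and $\alpha\ge c$. By Lemma 5.1, $\Psi$ falls from at most $Cn$ to at most $\tau$ within $C\log(2n/\tau)$ steps.

It remains to count the irregular outer iterations and the first $C\log n$ of each regular sequence. There are at most $2^{Cn}$ of them, or $n^{C(k+1)}$ for LP. Each costs at most $Cn$ steps by Lemma 5.1. Enlarging $C$ proves the theorem. □

**Corollary 5.6.** Let $\tau=n\ge n_0$. For a class of problems of size $n$, let $N(\epsilon)$ be the supremum, over problems and starting points, of the least number of admissible steps that complete Algorithm 1. Then, for all sufficiently small $\epsilon$ depending on $n$,

$$N(\epsilon)=\begin{cases}\Theta\big(\log\frac n\epsilon\big)&\text{for LP, CQP and monotone LCP},\\[2pt] \Theta\big(n^{\gamma}\log\frac n\epsilon\big)&\text{for SDP}.\end{cases}$$

The implied constants do not depend on $n$.

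*Proof.* The second line is Corollary 3.5 together with Theorem 4.4. The upper bound in the first line is Theorem 5.5. For the lower bound, $c\le\bar w\le C$ permits only a bounded number of consecutive updates of $\mu$ without a step. □

## 6. CONCLUSIONS AND REMARKS

We have examined whether the complexity of a KF depends on the type of problem. A single iteration cannot distinguish LP from SDP through eigenvalues, which accounts for the agreement of the published bounds. Complete runs can distinguish them. For fixed $p$ and sufficient-decrease steps, the bound proved in [8] for LP is the exact order for SDP. For LP itself, with $\tau=n$, it is too large by the factor $n^\gamma$ at high accuracy. This factor is $n^{3/4}$ for the basic KF of [8] and $n^{2/3}$ for the normalized KF of [17].

The separation is asymptotic in $\epsilon$. In general, our estimates give it only when $\log\frac1\epsilon$ is exponential in $n$. For LP problems with two free variables, the same number as in $(P_n)$, a polynomial value suffices. The upper bound concerns the step size (10). We make no such claim for exact line search or for the ratio test used in the experiments of [8].

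Two questions remain for further research. One is whether the additive term in Theorem 5.5 can be made polynomial in $n$. The other is how the constants behave when $p$ grows with $n$.
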